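# Ranking Facets in Feature Space: Every Normalized Symplectic Capacity Is NP-Hard in Dimension Six

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of computing symplectic capacities of convex polytopes when the dimension is fixed. The known hardness result concerns the Ekeland–Hofer–Zehnder (EHZ) capacity and needs the dimension to grow with the input. We prove that *every* normalized capacity, including the Gromov width, the cylindrical capacity and the displacement energy, is NP-hard to compute in each fixed even dimension $d\ge 6$. We also give a deterministic $(1+\epsilon)$-approximation of the EHZ capacity in time $(d/\epsilon)^{O(d)}$ times a polynomial in the input length. Under the Exponential Time Hypothesis, an exponent linear in $d$ is necessary. The proofs treat facets as items to be ranked and their normals as features. Like the inductive ranking approach of Niranjan and Rajkumar (2017), they work in the space of features instead of the space of orderings.

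## 1 Introduction

Symplectic capacities are the basic measures of size in symplectic geometry. The Gromov width of a set, for example, is the size of the largest ball that embeds symplectically into it. Capacities are notoriously difficult to evaluate (Hofer and Zehnder 1994, p. 102). Leipold and Vallentin (2024) gave a formal reason by proving that the EHZ capacity of simplices is NP-hard to compute.

Their theorem leaves two questions open. First, can capacities of polytopes be computed or approximated efficiently in each *fixed* dimension, as volume can? Simplices say nothing about this, since their EHZ capacity takes polynomial time in fixed dimension. Second, how hard are the other capacities? Hardness does not transfer automatically, because capacities disagree on convex bodies (Haim-Kislev and Ostrover 2026).

We approach both questions through ranking. By a formula of Haim-Kislev (2019), the EHZ capacity is determined by a best weighted ordering of the facets. The preference between two facets is $\mathbf f_i^\top \mathbf J\mathbf f_j$, where $\mathbf f_i,\mathbf f_j\in\mathbb R^d$ are their normals and $\mathbf J$ is the symplectic matrix. This is the factorization in the Feature Low Rank (FLR) model of Niranjan and Rajkumar (2017). Their idea is that, given such a factorization, one can rank in the $d$-dimensional feature space, so that the number of items hardly matters.

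**Our Contributions:**

1. *Model:* We define *feature chains*, a class of bilinear selection problems, and realize each chain as a polytope. An optimal value function on the feature space yields a symplectic ball inside this polytope, and an optimal selection yields a cylinder around it. The two have almost the same size.
2. *Hardness:* For every even $d\ge6$, every normalized capacity of polytopes in $\mathbb R^d$ is NP-hard to compute (Theorem 1). To our knowledge, this was not known for any normalized capacity in any fixed dimension.
3. *Algorithm:* A dynamic program in feature space gives a fully polynomial approximation scheme for the EHZ capacity in every fixed dimension (Theorem 2).
4. *Optimality:* Under the Exponential Time Hypothesis (ETH), no normalized capacity has an approximation scheme whose exponent is sublinear in $d$ (Theorem 3).

Two limits should be stated at the outset. We do not determine the complexity of exact computation in dimension four. Also, the lower bounds hold for all normalized capacities, whereas the algorithm is for the EHZ capacity.

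### 1.1 Related Work and Background

We first review what is known about computing capacities, and then the sources of our tools.

**Computing Capacities:**

1. *Exact methods:* The formula of Haim-Kislev (2019) maximizes over all orderings of the facets. Chaidez and Hutchings (2021) enumerate combinatorial Reeb orbits in dimension four. Neither method comes with a polynomial time bound.
2. *Approximation:* For centrally symmetric bodies, Gluskin and Ostrover (2016) determine the EHZ and cylindrical capacities within a factor of four from an operator norm.
3. *Hardness:* Leipold and Vallentin (2024) reduce from feedback arc set, in a dimension proportional to the number of vertices. They also show that the EHZ decision problem is in NP.
4. *Bodies on which capacities agree:* Building on OpenAI (2026), Tang and Zhang (2026) show that all normalized capacities of a symmetric Lagrangian product equal four times an inradius. This links all capacities to polytope containment, which can be hard in growing dimension but takes polynomial time in fixed dimension.

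**Tools:**

1. *Inductive ranking:* From Niranjan and Rajkumar (2017) we take the viewpoint of ranking in feature space. Preferences formed from a score difference plus a bilinear term, and the absorption of a change of features into a latent matrix, also appear in their work. We do not use their matrix completion step.
2. *Embeddings:* We use the description of a ball as a cube times a simplex (Traynor 1995; Schlenk 2005). Smoothing a value function to obtain a Lagrangian graph is standard in Hamilton–Jacobi theory (Contreras et al. 1998). Convex combinations of such graphs appear in Paternain, Polterovich and Siburg (2003), and Broćić (2023) relates distance functions to ball embeddings. Our cylinder construction is an explicit instance of straightening the graph of a Hamiltonian, as in Lalonde and McDuff (1995).
3. *Discretization:* Our grid argument is in the spirit of Papadimitriou's (1985) scheme for shortest paths in three dimensions.

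## 2 Capacities and Features

### 2.1 Notation and Preliminaries

*General notation:* Let $d=2n$. We write points of $\mathbb R^d$ as $(Q,P)$ with $Q,P\in\mathbb R^n$. The symplectic form is $\omega=\sum_j dQ_j\wedge dP_j$, so that $\omega(u,v)=u^\top\mathbf Jv$. The standard basis vectors are $e_i$. A *polytope* $K$ is convex, bounded, full-dimensional and given by rational inequalities of total bit length $\langle K\rangle$. Its support function is $h_K$.

*Capacities:* The ball and the cylinder of size $\gamma$ are
$$B(\gamma)=\{\pi(|Q|^2+|P|^2)\le\gamma\},\qquad Z(\gamma)=\{\pi(Q_1^2+P_1^2)\le\gamma\}.$$
We write $X\hookrightarrow Y$ if a symplectomorphism of $\mathbb R^d$ maps $X$ into $Y$. A *normalized capacity* $c$ is monotone under $\hookrightarrow$, scales quadratically under dilations, and satisfies $c(B(\gamma))=c(Z(\gamma))=\gamma$. All the capacities named above are of this kind.

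*Standard embeddings:* Let $\Delta=\{\nu\in\mathbb R^n:\nu_j>0,\ \sum_j\nu_j<1\}$. We use the following facts.

- **(F1)** If $0<\gamma'<\gamma$, then $B(\gamma')$ embeds symplectically into $(0,\gamma)^n\times\Delta\subset\mathbb R^n_Q\times\mathbb R^n_P$ (Traynor 1995; Schlenk 2005).
- **(F2)** If $B(\gamma)$ embeds symplectically into $Y\subset\mathbb R^d$, then $B(\gamma')\hookrightarrow Y$ for all $0<\gamma'<\gamma$. This is extension after restriction (Ekeland and Hofer 1989).
- **(F3)** Let $D$ be a compact region of the $(Q_1,P_1)$-plane, bounded by a piecewise smooth Jordan curve and of area less than $\gamma$. Then $D\times\mathbb R^{d-2}\hookrightarrow Z(\gamma)$. This is a standard consequence of Moser (1965).

*Walks and rankings:* A *closed walk* is a sequence $z_0=0,z_1,\dots,z_N=0$ in $\mathbb R^d$, with steps $v_j=z_j-z_{j-1}$. Its *score* under a skew-symmetric matrix $\mathbf L$ is
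$$S_{\mathbf L}(z)=\sum_{i<j}v_i^\top\mathbf Lv_j=\sum_{j=1}^N z_{j-1}^\top\mathbf Lz_j. \tag{1}$$
If $0$ is interior to the polytope $K$, then
$$\frac1{2c_{\rm EHZ}(K)}=\max\Big\{S_{\mathbf J}(z):\ z\text{ is a closed walk with }\sum_jh_K(v_j)\le1\Big\}. \tag{2}$$
This is Clarke's dual action principle in the form given by Haim-Kislev (2019, Theorem 1.1, Remark 1.4 and Proposition 3.3). We call $\sum_jh_K(v_j)$ the *cost* of the walk. Some optimal walk uses each facet normal at most once, and is thus a weighted ranking of the facets.

### 2.2 Feature Chain Model

A *feature chain* $\mathcal C$ of length $k\ge1$ and width $r\ge1$ is a list of nonempty finite sets $X_1,Y_1,\dots,X_k,Y_k\subset\mathbb Q^r$. Its *value* is
$$\operatorname{val}(\mathcal C)=\max_{x_s\in X_s,\ y_t\in Y_t}\ \sum_{1\le s\le t\le k}\langle x_s,y_t\rangle. \tag{3}$$
Padding with zeros increases the width without changing the value. Given a threshold $\theta$, we call the chain *high* if $\operatorname{val}(\mathcal C)\ge\theta-\frac18$ and *low* if $\operatorname{val}(\mathcal C)\le\theta-\frac78$.

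The model contains hard problems even with very few features. Recall that PARTITION asks whether given positive integers $m_1,\dots,m_k$ admit signs $\sigma_t\in\{\pm1\}$ with $\sum_t\sigma_tm_t=0$. It is NP-complete (Karp 1972).

**Proposition 1.** *From a PARTITION instance one can compute, in polynomial time, a chain of width $2$ and an integer threshold. The chain is high if the instance is solvable and low otherwise.*

**Proposition 2.** *Fix $k$. Given a 3-CNF formula, let $m$ be its number of variables plus twice its number of clauses. One can compute an integer chain of length $k$ and width $4k$ whose value is $0$ if the formula is satisfiable and at most $-1$ otherwise. The running time, the sizes of the sets and the magnitudes of the entries are at most $2^{O(m/k)}\operatorname{poly}(m)$. The constant in the exponent is independent of $k$.*

Both propositions are proved in the appendix. Table 1 compares the results they lead to with earlier work.

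**Table 1:** Computing capacities of polytopes.

| Work | Capacity | Dimension | Result |
|---|---|---|---|
| Haim-Kislev (2019) | EHZ | any | exact, over all facet orderings |
| Chaidez and Hutchings (2021) | EHZ | $4$ | exact, by orbit enumeration |
| Gluskin and Ostrover (2016) | EHZ, cylindrical | any | factor $4$, symmetric bodies |
| Leipold and Vallentin (2024) | EHZ | unbounded | NP-complete |
| **Theorem 1** | all normalized | fixed $d\ge6$ | NP-hard |
| **Theorem 2** | EHZ | any | factor $1+\epsilon$, exponent $O(d)$ |
| **Theorem 3** | all normalized | large fixed $d$ | exponent $\Omega(d)$ under ETH |

## 3 Problem Setup and Solution Approach

Fix a normalized capacity $c$. The *decision problem* asks, for a polytope $K$ and a rational $\gamma$, whether $c(K)\le\gamma$. The *approximation problem* asks, for $K$ and $\epsilon\in(0,1]$, for a rational $\widehat c$ with $c(K)\le\widehat c\le(1+\epsilon)c(K)$.

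### 3.1 Reduction

Let $\mathcal C$ be a chain of length $k$ and width $r$. Let $R$ be the least positive integer bounding the $\ell_1$-norms of its vectors. Set
$$n=r+1,\quad T=2k+2,\quad \rho=T^3,\quad \lambda=\frac1{64\,nT^5k^3R^3},\quad \eta=\lambda kR .$$
These choices give
$$\eta(\rho+1)\le1,\qquad T\eta\le\frac1n,\qquad 2\eta\rho<\frac12,\qquad 8T^5\eta^3\le\frac{\lambda^2}8. \tag{4}$$

*Features:* Define subsets $F_1,\dots,F_T$ of $\mathbb R^r\times\mathbb R^r$ by
$$F_1=\{(0,\pm\eta e_i):i\le r\},\qquad F_T=\{(\pm\eta e_i,0):i\le r\},$$
$$F_{2s}=\lambda X_s\times\{0\},\qquad F_{2s+1}=\{0\}\times\lambda Y_s\qquad(1\le s\le k).$$
Every $f\in F_t$ has $\|f\|_1\le\eta$. Moreover,
$$\max_{(a_t,b_t)\in\operatorname{conv}F_t}\ \sum_{1\le s<t\le T}\langle a_s,b_t\rangle=\lambda^2\operatorname{val}(\mathcal C). \tag{5}$$
Indeed, the sum is affine in each $(a_t,b_t)$ separately, and it does not depend on the choices for $t=1$ and $t=T$.

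*Scores:* For $1\le t\le T$ let $I_t=[t-1,t]$ and $\ell_t(\tau)=t\tau-t(t-1)/2$, and put $\ell=\max_t\ell_t$. Since $\ell_{t+1}(\tau)-\ell_t(\tau)=\tau-t$, we have $\ell=\ell_t$ on $I_t$. The same identity and $T\ge4$ give, for $\tau\in[0,T]$,
$$\ell(\tau)-\ell_t(\tau)\ge\operatorname{dist}(\tau,I_t),\qquad 0\le\ell(\tau)\le\frac{T(T+1)}2\le T^2-6. \tag{6}$$

*The polytope:* Write $Q=(\tau,q)$, $P=(E,p)$ and $w=(q,p)\in\mathbb R^{2r}$. Define $K_{\mathcal C}\subset\mathbb R^{2r+2}$ by
$$\begin{gathered}0\le\tau\le T,\qquad \|w\|_\infty\le\rho,\qquad E\le T^2,\\ E\ge\ell_t(\tau)+\langle f,w\rangle\quad\text{for all }t\text{ and all }f\in F_t.\end{gathered} \tag{7}$$
We call the inequalities in the second line the *floor inequalities*. By (4) and (6), they follow from the first line whenever $E\ge T^2-5$. In particular, $K_{\mathcal C}$ is full-dimensional. It is bounded, and its description takes polynomial time to compute from $\mathcal C$. Finally, set
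$$A=\int_0^T(T^2-\ell)\,d\tau=T^3-\frac{T(T+1)(2T+1)}{12},\qquad A^*=A-\lambda^2\operatorname{val}(\mathcal C).$$

The design resembles the FLR model. The floor normals belonging to $(a,b)\in F_s$ and $(a',b')\in F_t$ have symplectic product
$$(t-s)+\langle a,b'\rangle-\langle a',b\rangle .$$
The score difference $t-s$ fixes the order of the groups. The small bilinear term then rewards a good choice of one item from each group.

### 3.2 Algorithm

The approximation algorithm has two subroutines.

1. *Feature normalization (Subroutine 1):* In polynomial time one can find concentric, homothetic rational ellipsoids inside and around $K$ with ratio $(d+1)\sqrt d$ (Grötschel, Lovász and Schrijver 1988, Theorem 4.6.1). Diagonalize their quadratic form over $\mathbb Q$ and approximate the square roots within a factor of two. This gives a rational point $x_0$ and an invertible rational matrix $\mathbf H$ with
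$$[-1,1]^d\subset K':=\mathbf H^{-1}(K-x_0)\subset[-\Gamma,\Gamma]^d,\qquad\Gamma=3d^2. \tag{8}$$
The subroutine returns $K'$ and the latent matrix $\mathbf L=\mathbf H^{-1}\mathbf J\mathbf H^{-\top}$.
2. *Ranking in feature space (Subroutine 2):* By (1), the gain from appending an item depends on the earlier items only through the sum of their weighted features. Given a directed graph on a finite set $\mathcal G\subset\mathbb R^d$ containing $0$, set $D_0(0)=0$ and $D_0(z)=-\infty$ for $z\ne0$. Then compute
$$D_j(z')=\max_{z\to z'}\big(D_{j-1}(z)+z^\top\mathbf Lz'\big),\qquad j=1,\dots,N.$$
The subroutine returns $D_N(0)$, the best score of a closed $N$-step walk in the graph.

> **Algorithm 1: Feature Space Capacity (FSC)**
>
> **Input:** A polytope $K\subset\mathbb R^d$ and $\epsilon\in(0,1]$.
>
> 1. Obtain $K'$ and $\mathbf L$ from Subroutine 1.
> 2. Set $\epsilon_0=1/\lceil5/\epsilon\rceil$, $N=8\Gamma^2/\epsilon_0$ and $\delta=\epsilon_0/(2\Gamma dN)$.
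> 3. Let $\mathcal G=\{z\in\delta\mathbb Z^d:\|z\|_1\le1\}$. Draw an arc $z\to z'$ whenever $h_{K'}(z'-z)\le(1+\epsilon_0)/N$.
> 4. Obtain $D_N(0)$ from Subroutine 2.
> 5. **Return** $\widehat c=(1+\epsilon_0)^2/(2D_N(0))$.

## 4 Analysis

We begin with the main result and then turn to approximation.

**Theorem 1 (Hardness of all normalized capacities in fixed dimension).** *Fix an even $d\ge6$. There is a polynomial-time map from PARTITION instances to pairs $(K,\gamma)$, with $K\subset\mathbb R^d$ a polytope and $\gamma$ rational, such that:*

1. *if the instance is solvable, then $K\hookrightarrow Z(\gamma')$ for some $\gamma'<\gamma$;*
2. *otherwise, $B(\gamma')\hookrightarrow K$ for some $\gamma'>\gamma$.*

*Consequently, the decision problem is NP-hard for every normalized capacity on $\mathbb R^d$. For $c_{\rm EHZ}$ it is NP-complete.*

**Remark 1.** The two embedding problems behind the non-squeezing theorem (Gromov 1985) are therefore hard for convex polytopes in $\mathbb R^6$. Deciding whether $K$ embeds symplectically into a given cylinder is NP-hard. Deciding whether a given ball embeds symplectically into $K$ is coNP-hard.

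**Remark 2.** In fixed dimension, facet and vertex descriptions can be converted into each other in polynomial time. Theorem 1 thus holds for either input format.

*Proof.* Let $\mathcal C$ be any chain with threshold $\theta$, and put $\gamma=A-\lambda^2(\theta-\frac12)$. By the definition of $A^*$,
$$\mathcal C\text{ high}\ \Rightarrow\ A^*\le\gamma-\tfrac38\lambda^2,\qquad\quad \mathcal C\text{ low}\ \Rightarrow\ A^*-\tfrac18\lambda^2\ge\gamma+\tfrac14\lambda^2. \tag{9}$$
Take the chain of Proposition 1, pad it to width $r=d/2-1\ge2$, and let $K=K_{\mathcal C}$. Parts 1 and 2 follow from (9) and Lemmas 1 and 2 below.

Monotonicity and normalization give $c(K)<\gamma$ in the first case and $c(K)>\gamma$ in the second. Membership in NP for $c_{\rm EHZ}$ is part of Theorem 1.1 of Leipold and Vallentin (2024). ∎

**Lemma 1 (A cylinder from an optimal selection).** *For every chain $\mathcal C$ and every $\gamma>A^*$, we have $K_{\mathcal C}\hookrightarrow Z(\gamma)$.*

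**Lemma 2 (A ball from the value function).** *For every chain $\mathcal C$ and every $0<\gamma<A^*-\lambda^2/8$, we have $B(\gamma)\hookrightarrow K_{\mathcal C}$.*

The two lemmas are proved in the appendix.

**Theorem 2 (Fully polynomial approximation in fixed dimension).** *Algorithm 1 solves the approximation problem for $c_{\rm EHZ}$ in time $(d/\epsilon)^{O(d)}\langle K\rangle^{O(1)}$.*

**Remark 3.** The cylindrical and EHZ capacities agree on convex bodies in $\mathbb R^4$ (Abbondandolo, Edtmair and Kang 2024). In that dimension, Theorem 2 therefore covers the cylindrical capacity as well.

*Proof.* Put $\Phi=1/(2c_{\rm EHZ}(K))$ and $h=h_{K'}$. Apply (2) to $K-x_0$ and write each step as $\mathbf H^{-\top}v$. This shows that $\Phi$ is the largest score $S_{\mathbf L}$ of a closed walk with cost $\sum_jh(v_j)\le1$.

Let $\mu=\max_{i,j}|L_{ij}|$. Using (8), we have
$$\|v\|_1\le h(v)\le\Gamma\|v\|_1,\qquad |v^\top\mathbf Lv'|\le\mu\|v\|_1\|v'\|_1 .$$
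Choose $i,j$ with $L_{ij}=\mu$. The walk with steps $e_i,e_j,-e_i,-e_j$, scaled by $1/(4\Gamma)$, has cost at most $1$ and score $\mu/(8\Gamma^2)$. Hence
$$\mu/N\le8\Gamma^2\Phi/N=\epsilon_0\Phi. \tag{10}$$

*Upper bound.* Every walk considered by the algorithm has cost at most $1+\epsilon_0$. By scaling, $D_N(0)\le(1+\epsilon_0)^2\Phi$.

*Lower bound.* Take an optimal walk, which has cost exactly $1$. Subdividing a step changes neither cost nor score, so we may group the steps into $N$ consecutive blocks of cost $1/N$. Replace each block by the sum of its steps. This deletes from (1) only the pairs lying in a common block, so the score changes by at most $N\cdot\mu/(2N^2)=\mu/(2N)$. The resulting walk $z_0,\dots,z_N$ satisfies
$$\|z_j-z_{j-1}\|_1\le h(z_j-z_{j-1})\le1/N,\qquad\|z_j\|_1\le1 .$$

Round every coordinate of $z_j$ toward zero to obtain $z_j+u_j\in\mathcal G$. Then $u_0=u_N=0$ and $\|u_j\|_1\le d\delta\le1/(8N)$. Each rounded step has cost at most $1/N+2\Gamma d\delta=(1+\epsilon_0)/N$, so it is an arc. By skew-symmetry, rounding changes the score by
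$$\sum_{j=1}^{N-1}u_j^\top\mathbf L(z_{j+1}-z_{j-1})+\sum_{j=1}^Nu_{j-1}^\top\mathbf Lu_j .$$
In absolute value this is at most $\mu(2d\delta+Nd^2\delta^2)\le\mu/(2N)$. With (10), we obtain $D_N(0)\ge(1-\epsilon_0)\Phi$.

Since $\epsilon_0\le1/5$, the two bounds give
$$1\le\frac{\widehat c}{c_{\rm EHZ}(K)}\le\frac{(1+\epsilon_0)^2}{1-\epsilon_0}\le1+5\epsilon_0\le1+\epsilon .$$

*Running time.* The grid has at most $(2/\delta+1)^d=(d/\epsilon)^{O(d)}$ points. Each possible arc is tested by one linear program. Subroutine 2 performs at most $N|\mathcal G|^2$ updates, on rationals whose bit length is polynomial in $\langle K\rangle$ and $\log(1/\epsilon_0)$. ∎

**Theorem 3 (A linear exponent is necessary).** *Assume ETH. There are constants $\zeta>0$ and $d_0$ with the following property. For every even $d\ge d_0$ and every normalized capacity on $\mathbb R^d$, the approximation problem cannot be solved in time $O\big((\langle K\rangle/\epsilon)^{\zeta d}\big)$.*

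*Proof.* By ETH and the sparsification lemma (Impagliazzo, Paturi and Zane 2001), there is $s_0>0$ such that 3-SAT cannot be solved in time $O(2^{s_0m})$, with $m$ as in Proposition 2.

Fix an even $d\ge10$ and let $k=\lfloor(d-2)/8\rfloor$, so that $d\le16k$. Take the chain $\mathcal C$ of Proposition 2 with threshold $0$, and pad it to width $d/2-1$. Define $\gamma$ as in (9), and let $\epsilon=\lambda^2/(4T^3)$.

By (4) and (5), $\lambda^2|\operatorname{val}(\mathcal C)|\le T^2\eta^2\le1$. Lemma 1 then gives $c(K_{\mathcal C})\le A^*\le T^3$, so any valid output $\widehat c$ exceeds $c(K_{\mathcal C})$ by at most $\lambda^2/4$. By (9) and Lemmas 1 and 2, the formula is satisfiable exactly when $\widehat c<\gamma$.

For an absolute constant $C_0$, the construction time, $\langle K_{\mathcal C}\rangle$ and $1/\epsilon$ are each at most $2^{C_0m/k}\operatorname{poly}(m)$. The supposed algorithm would therefore decide satisfiability in time
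$$\big(2^{C_0m/k}+2^{32C_0\zeta m}\big)\operatorname{poly}(m).$$
This is a contradiction if $\zeta<s_0/(32C_0)$ and $d$ is large enough that $k>C_0/s_0$. ∎

## 5 Discussion and Future Directions

Reading a polytope as a ranking problem with features shows that fixing the dimension does not make any normalized capacity easy to compute exactly once $d\ge6$. It does make the EHZ capacity easy to approximate.

Exact computation in dimension four remains open. Proposition 1 uses one feature to accumulate a sum and another to force two choices to agree, while our construction in $\mathbb R^4$ has room for only one. We also do not know whether the Gromov width admits an approximation scheme in any fixed dimension $d\ge4$.

## A Proof of Proposition 1

Let $M=\sum_tm_t$, $C=2M^2$ and $D=8k^2C$. Define
$$X_s=\{\pm(m_s,\ D^s)\},\qquad Y_t=\{\pm(-2m_t,\ CD^{-t})\},\qquad\theta=kC-\sum_tm_t^2 .$$
All these numbers have polynomial bit length. If the signs chosen in $X_s$ and $Y_t$ are $\sigma_s$ and $\sigma'_t$, the sum in (3) equals
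$$\Big[C\sum_t\sigma_t\sigma_t'-2\sum_{s\le t}\sigma_s\sigma_t'm_sm_t\Big]+C\sum_{s<t}\sigma_s\sigma'_tD^{s-t}.$$
The last term has absolute value at most $k^2C/D=1/8$.

If $\sigma\ne\sigma'$, the bracket is at most $(k-2)C+2M^2=kC-2M^2\le\theta-1$. If $\sigma=\sigma'$, it equals $\theta-(\sum_t\sigma_tm_t)^2$. The maximum of the bracket is therefore $\theta$ for a solvable instance and at most $\theta-1$ otherwise. ∎

## B Proof of Proposition 2

Give each clause two new Boolean variables. Its *residual* is the number of its true literals, plus its two new variables, minus $3$. This is an affine function of the $m$ variables, with integer values in $[-3,2]$. The formula is satisfiable exactly when all residuals can vanish simultaneously.

Split the clauses into $k$ groups of size at most $\lceil m/k\rceil$. In each group, add the residuals with weights $1,4,4^2,\dots$. Such a sum vanishes only if all its residuals do, since otherwise the first nonzero residual would be divisible by $4$. We obtain an affine map $\{0,1\}^m\to\mathbb Z^k$ that has a zero exactly when the formula is satisfiable.

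Next split the variables into $k$ blocks of size at most $\lceil m/k\rceil$. Let $S_t\subset\mathbb Z^k$ be the set of possible contributions of block $t$ to this map, with the constant term included in $S_1$. The formula is satisfiable exactly when $\sum_tz_t=0$ for some $z_t\in S_t$. Each $S_t$ has at most $2^{\lceil m/k\rceil}$ elements, whose entries are $O(4^{\lceil m/k\rceil})$.

Let $M$ be the least positive integer bounding the Euclidean norms of these vectors, and let $C=3k^2M^2+1$. Number the elements of each $S_t$ by $1,\dots,|S_t|$, and write $\mathbb R^{4k}=\mathbb R^k\times(\mathbb R^3)^k$. For the element $z\in S_t$ with number $i$, form two vectors:

- for $X_t$, put $z$ in the first factor and $(|z|^2-Ci^2,\ 2Ci,\ -C)$ in the $t$-th copy of $\mathbb R^3$;
- for $Y_t$, put $-2z$ in the first factor and $(1,\ i,\ i^2)$ in the $t$-th copy of $\mathbb R^3$.

All other coordinates are zero. Suppose the choices in $X_t$ and $Y_t$ come from elements $z_t$ and $z_t'$ with numbers $i_t$ and $i_t'$. The sum in (3) is then
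$$-2\sum_{s\le t}\langle z_s,z_t'\rangle+\sum_t|z_t|^2-C\sum_t(i_t-i_t')^2 .$$
If some $i_t\ne i_t'$, this is at most $3k^2M^2-C=-1$. Otherwise it equals $-|\sum_tz_t|^2$. This proves the claim about the value, and the size bounds follow from those for the sets $S_t$. ∎

## C Proof of Lemma 1

*Step 1: a single floor inequality.* Take optimal $x_s,y_s$ in (3), and set
$$f_{2s}=(\lambda x_s,0),\quad f_{2s+1}=(0,\lambda y_s),\quad f_1=\Big(0,-\lambda\sum_sy_s\Big),\quad f_T=\Big(-\lambda\sum_sx_s,0\Big).$$
Since $\eta=\lambda kR$, each $f_t$ lies in $\operatorname{conv}F_t$. These vectors sum to zero and attain the maximum in (5).

Convolve the indicators of $(-\infty,1],I_2,\dots,I_{T-1},[T-1,\infty)$ with a smooth even probability density supported in $(-\delta,\delta)$, where $\delta<1/2$. This gives smooth functions $\vartheta_1,\dots,\vartheta_T\ge0$ with $\sum_t\vartheta_t=1$ and $\int_0^T\vartheta_t=1$. Define
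$$\xi(\tau)=(\alpha(\tau),\beta(\tau))=\int_0^\tau\sum_t\vartheta_t(s)f_t\,ds,\qquad\widetilde\ell=\sum_t\vartheta_t\ell_t\le\ell .$$
Then $\xi(0)=\xi(T)=0$ and $\|\xi'\|_1\le\eta$, so $\|\xi\|_1\le T\eta\le1$ on $[0,T]$. A convex combination of the floor inequalities gives
$$E\ge\widetilde\ell(\tau)+\langle\xi'(\tau),w\rangle\qquad\text{on }K_{\mathcal C}. \tag{11}$$

*Step 2: straightening the floor.* Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ for $E\le T^2-2$ and $0$ for $E\ge T^2-1$. The Hamiltonian $G=\chi(E)\langle\xi(\tau),w\rangle$ generates the flow
$$\dot\tau=\chi'(E)\langle\xi,w\rangle,\qquad\dot E=-\chi(E)\langle\xi',w\rangle,\qquad\dot q=\chi(E)\beta,\qquad\dot p=-\chi(E)\alpha .$$
The hyperplanes $\tau=0$ and $\tau=T$ are invariant, so a trajectory starting in $K_{\mathcal C}$ keeps $0\le\tau\le T$. Up to time $1$ it satisfies $\|w\|_\infty\le\rho+1$, and hence $|\dot E|\le1$ by (4). All these trajectories therefore stay in one compact set. Cutting off $G$ outside a neighborhood of that set gives a globally defined time-one symplectomorphism $\varphi$.

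Put
$$g=\widetilde\ell+\tfrac12\big(\langle\alpha,\beta'\rangle-\langle\alpha',\beta\rangle\big).$$
By (4) and (6), $g\le T^2-5$ on $[0,T]$. We claim that
$$\varphi(K_{\mathcal C})\subset\{0\le\tau\le T,\ \ g(\tau)\le E\le T^2\}. \tag{12}$$
Points with $E\ge T^2-1$ are fixed, and for all other points $E$ changes by at most $1$. This proves the upper bound on $E$. It also proves the lower bound for points that start with $E>T^2-3$.

A point that starts with $E\le T^2-3$ stays where $\chi=1$ and $\chi'=0$. Its coordinate $\tau$ is constant, and at time $s$ its $w$-coordinate is $(q+s\beta,\ p-s\alpha)$. Its final $E$-coordinate is therefore
$$E-\langle\xi',w\rangle+\tfrac12\big(\langle\alpha,\beta'\rangle-\langle\alpha',\beta\rangle\big),$$
which is at least $g(\tau)$ by (11). This proves (12).

*Step 3: the area.* Integrating by parts, the planar region in (12) has area
$$T^3-\int_0^T\widetilde\ell\,d\tau-\int_0^T\langle\alpha,\beta'\rangle\,d\tau .$$
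As $\delta\to0$, the first integral tends to $\int_0^T\ell$. Write $f_t=(a_t,b_t)$. Since $\langle a_t,b_t\rangle=0$, the second integral tends to $\sum_{s<t}\langle a_s,b_t\rangle=\lambda^2\operatorname{val}(\mathcal C)$. The area thus tends to $A^*$, and (F3) completes the proof. ∎

## D Proof of Lemma 2

We construct a function whose gradient graph lies in $K_{\mathcal C}$. We then fit a ball between this graph and the facet $E=T^2$.

*Step 1: the value function.* Let $\kappa=2\eta\rho$, and let $W$ be the set of $\tau\in[0,T]$ within distance $\kappa$ of an integer. It has measure $2\kappa T$. Define
$$C(\tau)=\begin{cases}\operatorname{conv}F_t,&\tau\in I_t\setminus W,\\ \{f\in\mathbb R^{2r}:\|f\|_1\le\eta\},&\tau\in W.\end{cases}$$
A *control* is a measurable map $f=(a,b):[0,T]\to\mathbb R^r\times\mathbb R^r$ with $f(s)\in C(s)$ for all $s$. Writing $\alpha(\tau)=\int_0^\tau a$, set
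$$U_f(\tau,q)=\langle\alpha(\tau),q\rangle+\int_0^\tau\langle\alpha(s),b(s)\rangle\,ds,\qquad U=\sup_fU_f .$$
We have $\|\alpha\|_1\le T\eta$ and $\eta\rho+T\eta^2\le1$. Hence, on $\Omega=[0,T]\times[-\rho,\rho]^r$,
$$|U(\tau,q)-U(\tau',q')|\le|\tau-\tau'|+T\eta\,\|q-q'\|_\infty . \tag{13}$$

Clearly $U(0,0)=0$ and $|U(T,0)|\le T^2\eta^2\le1$. We claim that
$$U(T,0)\le\lambda^2\operatorname{val}(\mathcal C)+\lambda^2/8. \tag{14}$$
For any control, $U_f(T,0)=\iint_{s<s'}\langle a(s),b(s')\rangle\,ds\,ds'$. On each set $W\cap I_t$, replace $f$ by a point of $F_t$, and call the result $\widetilde f$. Then $\int\|f-\widetilde f\|_1\le4\kappa T\eta$. The double integral therefore changes by at most
$$T\eta\cdot4\kappa T\eta=8T^5\eta^3\le\lambda^2/8.$$
On each $I_t$, one of the two components of $\widetilde f$ vanishes almost everywhere. The new double integral is thus $\sum_{s<t}\langle a_s,b_t\rangle$, where $(a_t,b_t)=\int_{I_t}\widetilde f\in\operatorname{conv}F_t$. Now (5) gives (14).

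*Step 2: a gradient graph in the polytope.* Set $V(\tau,q)=U(\tau,q)+\int_0^\tau\ell$. We claim that, for almost every $Q\in\Omega$,
$$(Q,\nabla V(Q))\in K_{\mathcal C}\qquad\text{and}\qquad\partial_\tau V(Q)\le T^2-5. \tag{15}$$
By Rademacher's theorem, it suffices to consider interior points $Q=(\tau,q)$ at which $U$ is differentiable and $C(\cdot)$ is constant near $\tau$. The bound on $\partial_\tau V$ follows from (6) and (13). Also $w=(q,\nabla_qU)$ satisfies $\|w\|_\infty\le\rho$. It remains to check the floor inequalities.

Let $(a,b)\in C(\tau)$ and let $h>0$ be small. Any control can be redefined to equal $(a,b)$ on $[\tau,\tau+h]$. Taking the supremum over controls gives
$$U(\tau+h,q)\ge U(\tau,q+hb)+h\langle a,q\rangle+\tfrac12h^2\langle a,b\rangle .$$
Subtracting $U(\tau,q)$, dividing by $h$ and letting $h\to0$, we find
$$\partial_\tau U\ge\langle f,w\rangle\qquad\text{for all }f\in C(\tau). \tag{16}$$
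In particular, $\partial_\tau U\ge-\eta\rho$.

Now fix $t$ and $f\in F_t$. If $\tau\in W\cup I_t$, then $f\in C(\tau)$, and the floor inequality follows from (16) and $\ell\ge\ell_t$. Otherwise $\operatorname{dist}(\tau,I_t)>\kappa$, and (6) gives
$$\partial_\tau V\ge\ell_t(\tau)+2\eta\rho-\eta\rho\ge\ell_t(\tau)+\langle f,w\rangle .$$
This proves (15).

*Step 3: smoothing.* For $0<\delta<1$, let $V_\delta$ be the convolution of $V$ with a smooth even probability density supported in $(-\delta/2,\delta/2)^n$. It is smooth near
$$\Omega_\delta=[\delta,T-\delta]\times[1-\rho,\rho-1]^r.$$
Because the density is even, $(Q,\nabla V_\delta(Q))$ is an average of points $(Q',\nabla V(Q'))$. Since $K_{\mathcal C}$ is closed and convex, (15) holds for $V_\delta$ at *every* $Q\in\Omega_\delta$.

Define
$$u(\tau,q)=T^2(\tau-\delta)-V_\delta(\tau,q)+V_\delta(\delta,0),\qquad\gamma_\delta=u(T-\delta,0).$$
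By (4), (13) and (15),
$$u(\delta,0)=0,\qquad\partial_\tau u\ge5,\qquad|u(\tau,q)-u(\tau,0)|\le\|q\|_\infty/n . \tag{17}$$
By (14),
$$\lim_{\delta\to0}\gamma_\delta=A-U(T,0)\ge A^*-\lambda^2/8. \tag{18}$$
Since $6T\le A\le\rho-15$ and $|U(T,0)|\le1$, we have $0<\gamma_\delta<\rho-1$ for all small $\delta$.

*Step 4: a cube in the base.* In $\mathbb R^r$, put $p_j=e_j$ for $1\le j\le r$ and $p_0=-\sum_je_j$. On the interior of $\Omega_\delta$, define
$$\Psi=(\psi_0,\dots,\psi_r),\qquad\psi_j(\tau,q)=u(\tau,q)+\langle p_j,q\rangle .$$
By (17), the map $(\tau,q)\mapsto(u,q)$ is a diffeomorphism onto an open set. The map $\Psi$ is this diffeomorphism followed by a linear isomorphism. The inverse of that isomorphism sends $y\in\mathbb R^n$ to $(\bar y,q)$, where $\bar y$ is the mean of the coordinates of $y$ and $q_j=y_j-\bar y$ for $1\le j\le r$.

We claim that the image of $\Psi$ contains $(0,\gamma_\delta)^n$. Let $y$ be in this cube. Both $y_j$ and $\bar y$ lie in $(0,n\bar y)$, and the analogous statement holds for the numbers $\gamma_\delta-y_j$. Hence
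$$\|q\|_\infty<\min\{\gamma_\delta,\ n\bar y,\ n(\gamma_\delta-\bar y)\}.$$
In particular $\|q\|_\infty<\rho-1$, and (17) gives $u(\delta,q)<\bar y<u(T-\delta,q)$. So $u(\tau,q)=\bar y$ for some $\tau\in(\delta,T-\delta)$, which proves the claim.

*Step 5: the embedding.* Index the coordinates of $\nu\in\Delta$ by $0,\dots,r$. For $(y,\nu)\in(0,\gamma_\delta)^n\times\Delta$, define $\Theta(y,\nu)=(Q,P)$ by
$$Q=\Psi^{-1}(y),\qquad P=\nabla V_\delta(Q)+\sum_{j=0}^r\nu_j\nabla\psi_j(Q).$$
This map is injective, because the gradients $\nabla\psi_j$ are linearly independent. It pulls $P\cdot dQ$ back to $d(V_\delta\circ\Psi^{-1})+\nu\cdot dy$. It is therefore a symplectic embedding.

Since $\nabla\psi_j=(T^2,p_j)-\nabla V_\delta$, we have
$$P=\Big(1-\sum_j\nu_j\Big)\nabla V_\delta(Q)+\sum_j\nu_j\,(T^2,p_j).$$
The point $(Q,\nabla V_\delta(Q))$ lies in $K_{\mathcal C}$ by Step 3. Each point $(Q,(T^2,p_j))$ lies in $K_{\mathcal C}$ by the observation after (7). By convexity, the image of $\Theta$ lies in $K_{\mathcal C}$.

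By (F1) and (F2), $B(\gamma)\hookrightarrow K_{\mathcal C}$ for every $0<\gamma<\gamma_\delta$. Letting $\delta\to0$ and using (18) completes the proof. ∎
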